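# Token Boundaries and the Training Cost of Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A misplaced token boundary can force a one-layer Transformer to be wide, but a second layer removes the need. We prove that the effect on training is exponential and that depth does not remove it.

We give two tokenizers with the same active vocabulary, sequence length and token-length histogram, and a task that two narrow attention layers represent under both. Under one tokenizer, a Gaussian-initialized one-layer Transformer learns the task at polynomial cost. Under the other, noisy gradient training has cost $2^{\Omega(N)}$ on $N$ tokens for every network whose token embeddings are initialized i.i.d., whatever its depth, width, mask or positional encoding. The mirrored task reverses the ranking. With noisy labels and the LPN assumption, the failure extends to ordinary SGD and AdamW.

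For bounded vocabularies and networks that see order only through learned positional embeddings, we prove a bound for every task. Training cost is at least exponential in a spectral communication bound minus the tokenizer's boundary load. On the six-token family $\tau_S$, the optimal costs of two complementary tasks are $2^{\Theta(n-|S|)}$ and $2^{\Theta(|S|)}$, up to polynomial factors. In this class, a deep network can leave chance level at polynomial cost only if a one-layer Transformer can.

## 1 Introduction

Write $3n$ random bits in blocks $a_ib_ic_i$, and ask whether the number of blocks with $a_i=b_i=1$ is even. If the tokenizer emits $[a_ib_i][c_i]$, the answer is the parity of one entry of the token histogram. If it emits $[a_i][b_ic_i]$, the model must first rejoin each $a_i$ with its $b_i$. One attention layer can do the rejoining. We ask whether training finds that layer.

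Anonymous (2027) introduced these matched tokenizers for the task $\bigvee_i(a_i\wedge b_i)$. They proved that the second needs nearly linear width at depth one and only logarithmic width at depth two. Their experiments show more than their theorems predict. Misaligned models stay at chance at widths that the lower bound permits, and at $n=64$ a second layer does not help. That paper proves nothing about optimization, and it asks whether trained models follow its communication certificates.

For the parity task they do, and the certificate appears in the exponent. The cause is symmetry. A new network does not know which positional embeddings are neighbors, or how its tokens are spelled. Once a boundary separates interacting variables, it must recover those facts from the labels. We show that the gradient signal available for this is bounded by a communication quantity of the cut through that boundary. The bound does not involve the size of the network.

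### 1.1 Contributions

1. **Certificate-to-training transfer.** For every task and raw cut, a spectral communication bound minus boundary load bounds the logarithm of training cost from below, at every depth and width (Theorem 1).
2. **One layer decides weak learnability.** In the same setting, a tokenizer matters only through its token histogram, and a one-layer Transformer weakly learns whatever a deeper network does (Theorem 2).
3. **Allocation of training cost.** Along $\tau_S$, each moved boundary shifts a constant amount between the training exponents of two tasks. We give upper and lower bounds (Theorem 3).
4. **A separation for every architecture.** With $\Theta(N)$ token types, the exponential gap holds for causal models, relative and rotary positions, convolutions and recurrent networks (Theorem 4).

## 2 Related work

Communication arguments bound the width of one-layer Transformers (Sanford et al., 2023; Bhattamishra et al., 2024) and of multi-layer decoders (Chen et al., 2024). Anonymous (2027) carries the one-layer bounds through a tokenizer. Boundary load, the family $\tau_S$ and the two-layer repair all come from that paper. Bechler-Speicher et al. (2026) separate graph tokenizations by depth. Rajaraman et al. (2024) and Jafari Fesharaki et al. (2026) compare the best loss of restricted predictors. These theorems concern what a model can represent. Effects of segmentation on trained models are documented empirically (Singh & Strouse, 2024; Baeumel et al., 2026). We know of no earlier proof of a superpolynomial training gap between matched tokenizers.

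Symmetry is an established source of learning lower bounds (Ng, 2004). Our Lemma 1 is the alignment bound of Abbe & Boix-Adserà (2022), which uses the comparison with random labels of Abbe & Sandon (2020). Abbe and Boix-Adserà also combine symmetry with a noisy-parity assumption to treat SGD. Sherstov (2008) relates the statistical-query dimension of a concept class to the discrepancy of its concept-by-example matrix. Our Lemma 2 instead bounds the alignment of one fixed function by a cut through its own input, which is what lets boundary load enter.

The criterion in Theorem 2 is the globality criterion of Abbe et al. (2024). They conjectured that it governs weak learning by Transformers and proved hardness for a particular task. We prove both directions for bounded vocabularies and exchangeable inputs. Our upper bound uses random features (Rahimi & Recht, 2008). Nachum & Yehudayoff (2020) showed that a symmetric initialization makes symmetric functions learnable. Here the shared embedding table plays that role.

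## 3 Formal setup

### 3.1 Raw functions and tokenizers

A fixed chunk tokenizer $\tau$ cuts $\{0,1\}^L$ into public intervals $C_j$ and emits each substring as a token. It then appends a public final token. We write $N$ for the number of positions and $V$ for the vocabulary, and we identify an input $x$ with its token sequence. The histogram $\operatorname{hist}_\tau(x)\in\mathbb N^V$ counts each token type. Tasks take values in $\{\pm1\}$. Norms and inner products of functions refer to the input distribution.

For a partition $P=(A,B)$ of the raw coordinates, the boundary load is
$$\mathrm{BL}_\tau(P)=\sum_j\min\{|C_j\cap A|,\,|C_j\cap B|\}.$$
Under uniform inputs, define the **spectral certificate** by
$$\|F\|_P=\max_{\|u\|=\|v\|=1}\mathbb E\,[F(x)u(x_A)v(x_B)],\qquad \mathrm{SC}_P(F)=\log_2\|F\|_P^{-2}.$$
This is the discrepancy bound of communication complexity up to constants, because $\mathrm{disc}\le\|F\|_P\le(4\,\mathrm{disc})^{1/4}$. For the inner product modulo two on $n$ pairs of bits, it equals $n$.

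### 3.2 Training model

A **gradient learner** has a random initial parameter $\theta_0$, a predictor $f_\theta$ with values in $[-1,1]$, and a per-example gradient $g(\theta,x,y)$ of norm at most one. Any loss qualifies after per-example clipping, including a loss on an auxiliary head. At each of $T\ge1$ steps the learner receives
$$\mathbb E_x\,g(\theta_t,x,F(x))+\mathcal N(0,\eta^2I),\qquad 0<\eta\le1,$$
and updates by any rule that uses $\theta_0$ and the vectors received so far.

Its **cost** is $T/\eta^2$, which charges for both steps and gradient precision. Network size is free in the lower bounds. Its **advantage** is $\mathbb E[F(x)f(x)]$, where $f$ is the final predictor and the expectation includes training. A sequence of tasks is **weakly learned** if the advantage is at least $N^{-O(1)}$ at cost $N^{O(1)}$.

A group $G$ of transformations of token sequences is a **symmetry** of the learner if it permutes parameter coordinates so that
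$$f_{\gamma\theta}(\gamma x)=f_\theta(x),\qquad g(\gamma\theta,\gamma x,y)=\gamma g(\theta,x,y),$$
the law of $\theta_0$ is invariant, and the update rule commutes with the action. Training on transformed inputs then yields the transformed predictor, in law. For learners that see individual examples, this last property is the definition. Gradient descent, momentum and AdamW commute with permutations of the rows of an embedding table.

- A learner is **position-symmetric** if permuting data positions of equal chunk length is a symmetry. This covers bidirectional Transformers of any depth whose only positional information is an i.i.d.-initialized table. It also covers one-layer causal Transformers with such a table, read at the final token.
- A learner is **token-symmetric** if renaming data tokens is a symmetry. This covers every network that reads tokens through an i.i.d.-initialized table, with the rest of the network initialized independently in any way.

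### 3.3 The reference Transformer

One task-independent model supplies our Transformer upper bounds. Draw token embeddings $E_a$ and positional embeddings $P_t$ independently from $\mathcal N(0,I_m/m)$, and put $h_t=E_{x_t}+P_t$. With a standard Gaussian matrix $W$ and a logit scale $\sigma$, the final position computes
$$\alpha_t=\operatorname{softmax}_t\big(\sigma\langle Wh_N,h_t\rangle\big),\qquad o(x)=\sum_t\alpha_th_t.$$
There are $M$ hidden units $\mathrm{ReLU}(\langle w_r,o(x)\rangle+b_r)$, with standard Gaussian $w_r$ and $b_r$. The prediction is a linear combination of these units, clipped to $[-1,1]$.

The output weights start at zero and are trained by gradient descent with iterate averaging. The other weights stay fixed. This learner is both position-symmetric and token-symmetric.

## 4 Certificate-to-training transfer

**Theorem 1 (Transfer).** *Let the raw bits be uniform and let $\tau$ be a fixed chunk tokenizer. For every task $F$ and raw partition $P$, a position-symmetric gradient learner with advantage $\delta>0$ has*
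$$\mathrm{cost}\ \ge\ \frac{\delta^2}{4(N+1)^{|V|}}\;2^{\,\mathrm{SC}_P(F)-\mathrm{BL}_\tau(P)}.$$

In Anonymous (2027), communication minus boundary load bounds the width of one layer. Here a difference of the same form bounds the logarithm of training cost at every depth.

The proof gives each token to one party, which lowers the certificate by at most the load. The learner is symmetric under reordering that party's tokens, and for bounded $V$ this action has polynomially many orbits. Appendix A.2 shows that the gradient signal is at most the number of orbits times the squared spectral norm.

### 4.1 One layer decides weak learnability

**Proposition 1 (Learning from the histogram).** *Suppose $|V|=O(1)$ and $0\le j\le N$. Alternatively, suppose $j=0$ and both $|V|$ and the number of possible histograms are $N^{O(1)}$. Let $0<\varepsilon<1$ and let $N$ be large. There is a reference Transformer of size and cost $(N/\varepsilon)^{O(j+1)}$ such that, for every law of $(x,y)$ with $y\in\{\pm1\}$,*
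$$\mathbb E(f(x)-y)^2\le\mathbb E(f^*(x)-y)^2+\varepsilon$$
*whenever $f^*$ is a $[-1,1]$-valued function of the histogram and of the tokens at $j$ fixed positions. The same holds when each gradient is computed from one fresh example.*

The learner is not told which $j$ positions matter.

**Theorem 2 (Weak learnability).** *Suppose chunk lengths are bounded and each data-chunk length that occurs does so $\Omega(N)$ times. Let the input law be invariant under permuting chunks of equal length. For a sequence of tasks $F$, the following are equivalent.*

1. *Some position-symmetric gradient learner, of any depth and width, weakly learns $F$.*
2. *Some set $R$ of $O(1)$ raw coordinates satisfies $\|\mathbb E[F\mid\operatorname{hist}_\tau(x),x_R]\|\ge N^{-O(1)}$.*
3. *A reference Transformer of polynomial size weakly learns $F$.*

The tokenizer appears in condition 2 only through its histogram. Boundary placement therefore decides which global statistics are available at the start of training, and added layers supply no others.

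## 5 Allocation of training cost

### 5.1 Construction

Let each block be $a_ib_ic_i$ with $a_i,c_i\in\{0,1\}^k$ and $b_i\in\{0,1\}$. The tokenizer $\tau_S$ emits $[a_ib_i][c_i]$ for $i\in S$ and $[a_i][b_ic_i]$ otherwise. The endpoints are $\tau_{AB}$, where $S$ contains every block, and $\tau_{BC}$, where $S$ is empty. Define
$$\mathrm{IP}^{AB}(x)=(-1)^{\#\{i\,:\,a_ib_i=1^{k+1}\}},\qquad \mathrm{IP}^{BC}(x)=(-1)^{\#\{i\,:\,b_ic_i=1^{k+1}\}}.$$

Both tasks are easy to represent at both endpoints. The construction in Appendix A.9 of Anonymous (2027) retrieves the preceding token, marks the relevant blocks, and averages the marks in a second layer. Replacing its final threshold by a zigzag function computes the parity. This takes two layers, attention width $O(\log N)$ and $O(N)$ ReLU units, with or without a causal mask.

In this section $k=1$ and there are $n$ blocks of uniform bits. These are exactly the matched six-token encoders of that paper.

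### 5.2 Matching bounds

**Theorem 3 (Allocation).** *Fix $S\subseteq[n]$. Put $d=n-|S|$ for $\mathrm{IP}^{AB}$ and $d=|S|$ for $\mathrm{IP}^{BC}$. Under $\tau_S$:*

1. *every position-symmetric gradient learner with advantage $\delta>0$ has cost at least $\delta^22^d/(4(d+1))$;*
2. *some position-symmetric gradient learner has advantage $1-o(1)$ at cost $n^44^d$;*
3. *a reference Transformer reaches 99% expected accuracy with size and cost $n^{O(d+1)}$.*

The exponents $n-|S|$ and $|S|$ are the two certificate numerators of Anonymous (2027). Since they sum to $n$, every member of the family makes at least one task exponentially expensive. The constants are small: at $n=64$, a misaligned endpoint requires cost above $7\cdot10^{16}\delta^2$.

## 6 A separation for every architecture

A deep causal model can read order from its mask, so it is not position-symmetric. It is still ignorant of spelling, and that suffices when the vocabulary is large.

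Let $I=\{0,1\}^k\setminus\{0^k,1^k\}$ be a set of $n=2^k-2$ identifiers. For each $t\in I$ in lexicographic order, draw independent fair bits $u_t,u'_t,v_t$ and write the two blocks
$$\big((u_t)^k,\ v_t,\ t\big),\qquad\big((u'_t)^k,\ 1-v_t,\ t\big).$$
Here $(u)^k$ is the bit $u$ repeated $k$ times. Follow this string by the reversal of an independent copy, and call the resulting law $\mu_n$.

Both endpoint tokenizers produce $N=8n+1$ positions with the same length histogram. On the support of $\mu_n$, both have active data vocabulary $\{0,1\}^k\cup\{0,1\}^{k+1}$. Reversing the raw string preserves $\mu_n$ and exchanges the two tokenizers and the two tasks. Hence even the sorted list of token counts has the same law under both.

The **LPN assumption** at a constant rate $\nu\in(0,1/2)$ concerns examples $(z,\langle s,z\rangle\oplus e)$, where $s$ and each $z$ are uniform binary vectors and $e\sim\mathrm{Bernoulli}(\nu)$. It says that no polynomial-time algorithm recovers $s$ with non-negligible probability.

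**Theorem 4 (Architecture-independent separation).** *Draw inputs from $\mu_n$ and consider the task $\mathrm{IP}^{AB}$.*

1. *Under $\tau_{AB}$, a reference Transformer reaches 99% expected accuracy with polynomial size and cost. This holds also with sampled gradients and with training labels flipped at any constant rate $\nu<1/2$.*
2. *Under $\tau_{BC}$, every token-symmetric gradient learner with advantage $\delta>0$ has cost at least $\delta^22^n/4$.*
3. *Under $\tau_{BC}$, consider a token-symmetric learner that reads each example once and keeps at most $n^2/25$ bits between examples. For an absolute $\beta>0$, its probability of exceeding 75% accuracy after $2^{\beta n}$ examples is $O(2^{-\beta n})$.*
4. *Under $\tau_{BC}$ with labels flipped at rate $\nu$, the LPN assumption implies that no polynomial-time token-symmetric learner has inverse-polynomial advantage.*

*For $\mathrm{IP}^{BC}$, the same statements hold with the tokenizers exchanged.*

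Parts 3 and 4 add no noise to the gradients. The memory limit in part 3 is enough to store the two-layer network that represents the task, together with its optimizer state.

**Corollary 1.** *Part 4 also holds for position-symmetric learners in the six-token setting of Section 5.*

## 7 Scope and limitations

Theorems 1–3 do not cover deep causal models. No exponential bound can cover all architectures on six tokens, because a network hard-wired for the task can guess their spelling with probability $1/6!$. The behavior of deep causal models on six tokens under a standard Gaussian initialization remains open.

Our separations use parity where Anonymous (2027) uses OR. The OR task is a disjunction over polynomially many pair features, so it is learnable by statistical queries (Kearns, 1998). Our method cannot give a superpolynomial gap for it, and we do not claim to explain that paper's measured accuracies.

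The reference Transformer trains only its output layer, uses an inverse-polynomial logit scale, and has a large polynomial size. The learner in Theorem 3(2) is built for the task and serves only to show that the exponent has the right order. The lower bounds concern training from scratch. Pretraining, auxiliary spelling data or character-aware embeddings can break the symmetry.

## 8 Conclusion

Two tokenizers can be matched in vocabulary, length and token statistics, be interchangeable for a two-layer model with chosen weights, and still differ exponentially in training cost. For position-symmetric networks, the boundary-load accounting developed for one-layer width also bounds that exponent. With a large vocabulary, the gap survives every change to the network above the embedding table.

## A Complete proofs and constructions

### A.1 Symmetry bounds the advantage

Let a finite group $G$ preserve the input law. With $\gamma$ uniform in $G$, define the alignment
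$$\mathcal A_G(F)=\max_{\|h\|=1}\mathbb E_\gamma\langle F\circ\gamma,h\rangle^2.$$

**Lemma 1 (after Abbe & Boix-Adserà, 2022).** *A gradient learner with symmetry $G$ has advantage at most $2\sqrt{\mathcal A_G(F)\cdot\mathrm{cost}}$.*

**Proof.** Write $\mathcal A=\mathcal A_G(F)$. By symmetry, the learner has the same advantage on every target $F\circ\gamma$.

Decompose $g(\theta,x,y)=g_0(\theta,x)+y\,g_1(\theta,x)$, where $|g_1|\le1$. Let $Q_\gamma$ be the law of the run on $F\circ\gamma$. Let $Q$ be the law of the run that receives $\mathbb E_xg_0$ plus noise. The chain rule for relative entropy gives
$$\mathrm{KL}(Q\|Q_\gamma)=\frac1{2\eta^2}\sum_{t<T}\mathbb E_Q\big|\mathbb E_x[F(\gamma x)g_1(\theta_t,x)]\big|^2.$$
The law $Q$ does not depend on $\gamma$. Applying the definition of $\mathcal A$ to each coordinate of $g_1$ gives $\mathbb E_\gamma\mathrm{KL}(Q\|Q_\gamma)\le T\mathcal A/(2\eta^2)$.

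Under $Q$, the expected correlation of the final predictor with a random $F\circ\gamma$ is at most $\sqrt{\mathcal A}$. Passing to $Q_\gamma$ adds at most twice the mean total variation distance. By Pinsker's inequality this is at most $\sqrt{T\mathcal A/\eta^2}$. Since $T/\eta^2\ge1$, the lemma follows. □

### A.2 Proof of Theorem 1

**Lemma 2 (One-sided symmetry).** *Let the input be uniform on $\Omega\times\Omega'$, and let $P$ be the cut between the two factors. If $G$ acts only on $\Omega$ and has $r$ orbits there, then*
$$\mathcal A_G(F)\le r\,\|F\|_P^2.$$

**Proof.** Fix $h$ with $\|h\|=1$. Define a matrix indexed by $\Omega\times\Omega$:
$$B(u,u')=|\Omega|^{-1}\,\mathbb E_v[F(u,v)h(u',v)].$$
For each $u'$, the definition of $\|F\|_P$ gives
$$\sum_uB(u,u')^2\le|\Omega|^{-1}\|F\|_P^2\,\|h(u',\cdot)\|^2.$$
Summing over $u'$ shows that $B$ has Frobenius norm at most $\|F\|_P$.

Let $U_\gamma$ be the permutation matrix of $\gamma$. Then
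$$\langle F\circ\gamma,h\rangle=\sum_uB(\gamma u,u)=\langle U_\gamma,B\rangle_{\mathrm{Fr}}.$$
The mean square of this quantity is at most $\|B\|_{\mathrm{Fr}}^2$ times the largest eigenvalue of the Gram matrix $|G|^{-1}\langle U_\gamma,U_{\gamma'}\rangle_{\mathrm{Fr}}$.

That matrix has the nonnegative entries $|G|^{-1}\#\{u:\gamma u=\gamma'u\}$. By Burnside's lemma, each of its rows sums to $r$. Its largest eigenvalue is therefore $r$. □

**Lemma 3 (Moving a coordinate).** *If $P'$ is obtained from $P$ by moving one uniform raw bit across the cut, then $\|F\|_{P'}^2\le2\|F\|_P^2$.*

**Proof.** Suppose the bit $b$ joins the first side. Take unit vectors $u(x_A,b)$ and $v$ for the cut $P'$. Their product is
$$\sum_{i\in\{0,1\}}u(x_A,i)\cdot\big(\mathbf 1[b=i]\,v\big),$$
and each term is a product across $P$. Its correlation with $F$ is therefore at most $\|F\|_P\sum_i\|u(\cdot,i)\|/\sqrt2\le\sqrt2\,\|F\|_P$. □

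To prove Theorem 1, give each chunk to the side that holds more of its bits. This moves $\mathrm{BL}_\tau(P)$ coordinates. By Lemma 3, the resulting cut $P'$ satisfies
$$\|F\|_{P'}^2\le2^{\mathrm{BL}_\tau(P)-\mathrm{SC}_P(F)}.$$
Let $G$ permute chunks of equal length on the first side. An orbit is determined by that side's histogram, so there are at most $(N+1)^{|V|}$ orbits. Lemmas 2 and 1 give the stated bound. □

### A.3 Proof of Proposition 1

Put $K=N/\varepsilon$ and $D=N+|V|$. Choose $m=\lceil D^4K\rceil$ and $\sigma=K^{-C}$ for a sufficiently large constant $C$. Set $\omega=K^2$.

We approximate $f^*$ by Gaussian-weighted polynomials of the attention weights, express those as mixtures of hidden units, and then train.

**Step 1: initialization.** Let $\Gamma$ be the Gram matrix of the $D$ vectors $E_a,P_t$. Since $\mathbb E\|\Gamma-I\|_{\mathrm{Fr}}^2\le2D^2/m$, with probability $1-O(1/K)$ we have
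$$(1-1/D)I\preceq\Gamma\preceq(1+1/D)I.$$

The vector $h_N$ does not depend on the input. Define the scores $e_a=\langle Wh_N,E_a\rangle$ and $p_t=\langle Wh_N,P_t\rangle$. Given the embeddings, these scores and the differences $e_a-e_{a'}$ for $a\ne a'$ are centered Gaussians of variance $\Theta(1)$.

With probability $1-O(1/K)$, all scores are therefore at most $K$ in absolute value. When $|V|=O(1)$, we also have $|e_a-e_{a'}|\ge1/K$ for all $a\ne a'$ with that probability. Fix such an initialization.

**Step 2: attention weights.** Let $z(x)\in\mathbb R^D$ have coordinates
$$z_a=\sum_{t:x_t=a}\alpha_t\quad(a\in V),\qquad z_t=\alpha_t\quad(t\in[N]).$$
Then $|z|^2\le2$. For standard Gaussian $w$ we have $\langle w,o(x)\rangle=\langle\xi,z(x)\rangle$, where $\xi\sim\mathcal N(0,\Gamma)$ lists the inner products of $w$ with the embeddings.

The mean score $\bar\ell_c=N^{-1}\sum_t(e_{x_t}+p_t)$ depends only on $c=\operatorname{hist}(x)$. Expanding the softmax gives
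$$N\alpha_t=1+\sigma(e_{x_t}+p_t-\bar\ell_c)+O(\sigma^2K^2).\tag{1}$$
For each possible histogram $c$, let $z^c$ have coordinates $z^c_a=c_a/N$ and $z^c_t=1/N$. By (1),
$$|z(x)-z^c|=O(\sigma K)\ \text{ if }c=\operatorname{hist}(x),\qquad |z(x)-z^c|\ge1/N\ \text{ otherwise}.\tag{2}$$

**Step 3: polynomial approximation.** Write $f^*(x)=H(\operatorname{hist}(x),x_J)$ with $|J|=j$ and $|H|\le1$. Define the affine functions
$$Y_{c,t}(z)=(Nz_t-1)/\sigma-p_t+\bar\ell_c.$$
When $c=\operatorname{hist}(x)$, equation (1) gives $Y_{c,t}(z(x))=e_{x_t}+O(\sigma K^2)$.

For $j\ge1$, let $L_a$ be the Lagrange polynomials on the nodes $(e_a)_{a\in V}$. They have bounded degree and coefficients at most $K^{O(1)}$, with exponent independent of $C$. Put
$$q_c(z)=\sum_{u\in V^J}H(c,u)\prod_{t\in J}L_{u_t}(Y_{c,t}(z)).$$
For $j=0$, put $q_c=H(c)$. Define
$$\widehat f(z)=\sum_cq_c(z)\,e^{-\omega^2|z-z^c|^2/2}.$$

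First take $c=\operatorname{hist}(x)$. For large $C$, each vector $(L_a(Y_{c,t}))_a$ is within $K^{-3}$ in $\ell_1$ of the indicator of $x_t$. Hence
$$|q_c(z(x))-f^*(x)|\le(1+K^{-3})^j-1=O(1/K).$$
By (2), the exponential factor of this term is $1-O(1/K)$.

The other terms total at most $K^{O(j+1)}e^{-K^2/2}$. This is $O(1/K)$ because $j\le K$. Thus $|\widehat f(z(x))-f^*(x)|=O(1/K)$ for every input.

**Step 4: a mixture of hidden units.** Let $\zeta\sim\mathcal N(0,I_D)$. For a multi-index $\kappa$, the Hermite polynomial $\mathrm{He}_\kappa$ satisfies
$$\mathbb E\big[(-i)^{|\kappa|}\mathrm{He}_\kappa(\zeta)e^{i\langle\zeta,v\rangle}\big]=v^\kappa e^{-|v|^2/2},\qquad\|\mathrm{He}_\kappa\|_4\le\sqrt{3^{|\kappa|}|\kappa|!}.$$
As a polynomial in $v=\omega(z-z^c)$, each $q_c$ has degree $O(j)$, and the absolute values of its coefficients sum to at most $K^{O(j+1)}$. Therefore
$$\widehat f(z)=\mathbb E\big[\chi(\zeta)e^{i\omega\langle\zeta,z\rangle}\big]\quad\text{with}\quad\|\chi\|_4\le B_0=K^{O(j+1)}.$$

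Choose a twice continuously differentiable $\varphi$ that equals $e^{i\omega t}$ on $[-R,R]$ and vanishes outside $[-R-1,R+1]$, with $|\varphi|\le1$ and $|\varphi''|=O(\omega^2)$. Since $|z|^2\le2$, replacing the exponential by $\varphi$ changes the expectation by at most $3B_0e^{-R^2/8}$. A choice of $R^2=O(\log(KB_0))$ makes this $O(1/K)$.

With $s^2=1-1/D$, we have
$$\varphi(t)=s^{-2}\int\varphi''(-b/s)\,\mathrm{ReLU}(st+b)\,db.$$
The integrand vanishes for $|b|>R+1$. Writing this integral against the standard Gaussian law of $b$ costs a factor $e^{O(R^2)}$. Moreover, the density of $s\zeta$ is at most $\big(\frac{1+1/D}{1-1/D}\big)^{D/2}\le3$ times the density of $\xi$.

Changing measure and taking real parts, we obtain $\psi$ with $\|\psi\|_4\le B=K^{O(j+1)}$ such that, for every input,
$$\big|\mathbb E_{w,b}[\psi(w,b)\,\mathrm{ReLU}(\langle w,o(x)\rangle+b)]-f^*(x)\big|=O(1/K).$$

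**Step 5: training.** Take $M=\lceil B^2K^3\rceil$, and let $\Phi(x)$ be the vector of hidden units divided by $\sqrt M$. Put $u^*_r=\psi(w_r,b_r)/\sqrt M$. Each unit has bounded fourth moment, so $\langle u^*,\Phi(x)\rangle$ has variance $O(B^2/M)$. By Markov's inequality, with probability $1-O(1/K)$,
$$\|\langle u^*,\Phi\rangle-f^*\|=O(1/K),\qquad|u^*|^2\le KB^2,\qquad\max_x|\Phi(x)|^2\le KD.$$
The last bound uses $|\langle\xi,z\rangle|\le\sqrt2\,|\xi|$.

Use the loss $\ell(v,y)=(v-y)^2/2$ for $|v|\le1$, continued along its tangents outside that interval. It is convex and 2-Lipschitz, and it is at least half the squared error of the clipped prediction. Divide $\Phi$ by $2\sqrt{KD}$ and rescale $u^*$ accordingly. Per-example gradients then have norm at most one, and $|u^*|\le U=2KB\sqrt D$.

Set $\eta^2=1/M$. Each received vector is an unbiased gradient with second moment at most 2. The same is true of a single-example gradient. With step size $\rho$, the standard bound for convex stochastic gradient descent says that the averaged iterate has expected loss at most
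$$\frac{U^2}{2\rho T}+\rho$$
above that of $u^*$. Take $\rho=1/K$ and $T=\lceil U^2K^2\rceil$.

The failure events contribute $O(1/K)$, since squared error never exceeds 4. The total excess squared error is $O(1/K)$, which is at most $\varepsilon$ for large $N$. The size and the cost $TM$ are $K^{O(j+1)}$. □

### A.4 Proof of Theorem 2

Condition 3 implies condition 1 because the reference Transformer is position-symmetric.

Assume condition 2 and put $f^*=\mathbb E[F\mid\operatorname{hist},x_R]$. This is a bounded function of the histogram and of $O(1)$ tokens, and $\mathbb E(f^*-F)^2=1-\|f^*\|^2$. Proposition 1 with an inverse-polynomial $\varepsilon\le\|f^*\|^2/2$ gives
$$1-2\,\mathbb E[fF]\le\mathbb E(f-F)^2\le1-\|f^*\|^2/2.$$
The advantage is at least $\|f^*\|^2/4$, so condition 3 holds.

Now assume condition 1. Let $G=\prod_rS_{N_r}$, where $N_r$ counts the chunks of length $r$. Lemma 1 gives $\mathcal A_G(F)\ge N^{-O(1)}$. We use the standard representation theory of symmetric groups (Fulton & Harris, 1991, Lecture 4).

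**A small irreducible component.** Write the component of $F$ of irreducible type $\lambda$ as a matrix $F_\lambda$ with $d_\lambda$ rows, where $d_\lambda$ is the dimension, and one column for each copy. Do the same for a test function $h$. Schur orthogonality gives
$$\mathbb E_\gamma\langle F\circ\gamma,h\rangle^2=\sum_\lambda\frac{\|F_\lambda h_\lambda^{\top}\|_{\mathrm{Fr}}^2}{d_\lambda}\le\|h\|^2\max_\lambda\frac{\|F_\lambda\|^2}{d_\lambda}.$$
Hence some $\lambda$ has $\|F_\lambda\|^2/d_\lambda\ge\mathcal A_G(F)$. In particular, $d_\lambda\le N^{O(1)}$.

**Its shape.** This irreducible is a tensor product of Specht modules, one for each chunk length. Consider the factor for $S_{N_r}$, with partition $\pi$. By Young's rule, $\pi$ has at most $v=|V|$ rows. With $l_i=\pi_i+v-i$, its dimension is
$$\frac{N_r!\prod_{i<i'}(l_i-l_{i'})}{\prod_il_i!}\ \ge\ (N_r+v)^{-v^2}\binom{N_r}{\pi_1}.$$
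We have $\pi_1\ge N_r/v$ and $N_r=\Omega(N)$. A polynomial dimension therefore forces $N_r-\pi_1=O(1)$.

Each Specht module contains a nonzero vector fixed by $S_{\pi_1}$. So $\lambda$ contains a nonzero vector fixed by the pointwise stabilizer $G_J$ of some set $J$ of $O(1)$ positions.

**The correlation.** Let $\Pi_J$ average functions over $G_J$. The orbits of $G_J$ are determined by the histogram and by $x_J$, so $\Pi_JF=\mathbb E[F\mid\operatorname{hist},x_J]$.

The operator $\mathbb E_\gamma\Pi_{\gamma J}$ is positive semidefinite and central in the group algebra. Taking traces shows that it acts on type $\lambda$ by the dimension of the $G_J$-fixed space divided by $d_\lambda$. This scalar is at least $1/d_\lambda$. Therefore
$$\mathbb E_\gamma\|\Pi_{\gamma J}F\|^2\ge\|F_\lambda\|^2/d_\lambda\ge N^{-O(1)}.$$
Choose $\gamma$ attaining this bound, and let $R$ be the raw coordinates of the chunks in $\gamma J$. This proves condition 2. □

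### A.5 Proof of Theorem 3

Reversing each block exchanges the two cases, so take $F=\mathrm{IP}^{AB}$ and $d=n-|S|$.

**Part 1.** Let the first side of a cut $P$ hold the $d$ singleton tokens $a_i$ with $i\notin S$. Distinct values of these bits give orthonormal functions of the remaining input. Bessel's inequality gives $\|F\|_P^2\le2^{-d}$. The group permuting these $d$ positions has $d+1$ orbits. Apply Lemmas 2 and 1.

**Part 2.** Let $Z(x)$ be $-1$ raised to the number of tokens `11`. Then
$$F(x)Z(x)=\prod_{i\notin S}(-1)^{b_i(a_i+c_i)}.\tag{3}$$
For a singleton position $u$ and a doubleton position $v$, put
$$\chi_{uv}(x)=Z(x)\,(-1)^{x_u+(\text{last bit of }x_v)}.$$
There are three cases.

- If $u$ lies in a block of $S$, its bit does not occur in (3), so $\mathbb E[F\chi_{uv}]=0$.
- If $u$ lies in a block $i\notin S$ and $v$ lies elsewhere, block $i$ contributes the factor $\mathbb E(-1)^{b_i(a_i+c_i)+a_i}=0$.
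- If $u$ and $v$ form a block outside $S$, each of the $d$ blocks in (3) contributes $1/2$, so $\mathbb E[F\chi_{uv}]=2^{-d}$.

Train the auxiliary head $n^{-1}\sum_{u,v}\theta_{uv}\chi_{uv}$ from zero with the linear loss. Its per-example gradient has norm one. Take one step of size one with $\eta=2^{-d}/n^2$.

Thresholding $\theta_{uv}$ at $2^{-d}/(2n)$ identifies exactly the blocks outside $S$, except with probability $n^2e^{-n^2/8}$. The predictor then evaluates $F$ by (3). Every step commutes with the position permutations, and the cost is $n^44^d$.

**Part 3.** By (3), $F$ depends only on the histogram and on $2d$ positions. Apply Proposition 1 with $f^*=F$ and $\varepsilon=0.01$. The error probability of $\operatorname{sign}f$ is at most its mean squared error. □

### A.6 Proofs of Theorem 4 and Corollary 1

Reversal handles the mirrored task, so let $F=\mathrm{IP}^{AB}$.

**Part 1.** Under $\tau_{AB}$, the label is determined by the count of the token $1^{k+1}$. Each identifier $t\in I$ occurs twice as a token, and each of $[t0]$ and $[t1]$ occurs once. Only the counts of the six remaining data types vary, so there are at most $N^6$ histograms.

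Apply Proposition 1 with $j=0$ and $f^*=\mathbb E[y\mid x]=(1-2\nu)F$. It gives $\mathbb E(f-f^*)^2\le\varepsilon$. Hence $\operatorname{sign}f$ differs from $F$ with probability at most $\varepsilon/(1-2\nu)^2$.

**The orbit under $\tau_{BC}$.** For $s\in\{0,1\}^I$, let $\gamma_s$ exchange the token names $[0t]$ and $[1t]$ whenever $s_t=1$. These tokens occur only in the two first-half blocks with identifier $t$. So $\gamma_s$ replaces $v_t$ by $v_t\oplus s_t$, and it preserves $\mu_n$.

Second-half blocks have $a_i\in I$ and do not affect the label. Thus
$$F(x)=(-1)^{\sum_t(u_tv_t+u'_t(1-v_t))}.$$
It follows that
$$F(\gamma_sx)=F(x)\,(-1)^{\langle s,z(x)\rangle},\qquad z(x)=u\oplus u',\tag{4}$$
where $z(x)$ is uniform on $\{0,1\}^n$.

**Part 2.** By (4), the $2^n$ functions $F\circ\gamma_s$ are orthonormal. Bessel's inequality bounds the alignment by $2^{-n}$. Apply Lemma 1.

**Reduction from parity learning.** Given an example $(z,\ell)$ with $\ell=\langle s,z\rangle\oplus e$, draw $x\sim\mu_n$ conditioned on $z(x)=z$. Give the learner the pair $(x,F(x)(-1)^\ell)$.

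By (4), this is an example of $F\circ\gamma_s$ with the same label noise. By token symmetry, the learner's accuracy on that target has the same law as its accuracy when trained on $F$. The reduction runs in polynomial time and stores nothing between examples.

**Part 3.** Distinct targets in (4) disagree with probability $1/2$. A predictor with accuracy above $3/4$ therefore determines $s$.

Raz (2016) proves that for every $c<1/20$ there is $\beta>0$ with the following property. A branching program with $cn^2$ bits of memory that reads at most $2^{\beta n}$ uniform noiseless parity examples recovers a uniform $s$ with probability $O(2^{-\beta n})$. Fix all random coins by averaging, and take $c=1/25$.

**Part 4.** Suppose the advantage is at least $\delta=n^{-O(1)}$. With probability at least $\delta/2$, the trained predictor $f$ has correlation at least $\delta/2$ with $F\circ\gamma_s$.

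On a query $z$, draw $x$ with $z(x)=z$ and return a random sign of mean $f(x)F(x)$. By (4), this oracle has correlation at least $\delta/2$ with $(-1)^{\langle s,z\rangle}$.

The algorithm of Goldreich & Levin (1989) runs in time polynomial in $n/\delta$ and, with probability at least $1/2$, outputs a list containing every parity with that correlation. A random entry of the list equals $s$ with inverse-polynomial probability. This contradicts the LPN assumption. □

**Proof of Corollary 1.** Under the six-token $\tau_{BC}$, pair consecutive blocks. Exchanging the two $a$-positions of a pair multiplies $F$ by $(-1)^{(a\oplus a')(b\oplus b')}$. These exponents are independent $\mathrm{Bernoulli}(1/4)$ bits.

Put $r=\lfloor\sqrt{n/2}\rfloor$ and form $r$ disjoint groups of $r$ pairs. For $s\in\{0,1\}^r$, let $\gamma_s$ perform every exchange in the groups selected by $s$. Then (4) holds, with $z(x)$ listing the parities of the exponents in each group.

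The law of $z(x)$ is within $r2^{-r}$ of uniform in total variation, which is negligible over polynomially many examples. An input with prescribed $z(x)$ can be drawn by rejection sampling in each group. The proof of part 4 now applies with LPN dimension $r$. □
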